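# The Staircase of Bias: How Far a Learner Can Beat Chance on Most Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservation laws say that no learner beats chance on average over all problems. They do not say how far it can beat chance on most of them. We answer this question for binary classification on $n$ instances with $m$ label queries, measuring a learner's gain by its expected surplus of correct over incorrect predictions off the training set. We find thresholds $0=\delta_0<\delta_1=\frac12<\delta_2\le\delta_3\le\cdots\to1$, given by a Gaussian extremal problem, such that for $\delta_{W-1}<\delta<\delta_W$ and every fixed $m\ge W-1$, the best gain attainable on a proportion $\delta$ of all problems is $\Theta(n^{1/(2W)})$. The trade-off between the breadth and the strength of a bias is thus a staircase, with exponents among $\frac12,\frac14,\frac16,\dots$. For budgets that grow with $n$, we show that the best gain falls from order $\sqrt n$ to order $(mn)^{1/4}$ as $\delta$ passes one half. When $m$ and $n/m$ both tend to infinity, a gain is attainable on almost all problems if and only if it is at most $\sqrt m\,(n/m)^{o(1)}$. These results give sharp approximate No Free Lunch theorems for arbitrary dense classes of problems.

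## 1 Introduction

A student sits a long true-or-false exam on a subject she knows nothing about. She may look up a few answers, but earns no credit for those. Averaged over all possible answer keys, no strategy does better than tossing a coin. She can still choose where her losses fall. Answering "true" throughout puts her ahead on about half of the keys. A less obvious strategy can put her expected score ahead on ninety-nine keys in a hundred, at the price of a large deficit on the rest. How far ahead can she be on those ninety-nine?

This is the question behind general-purpose learning. Montañez, Hayase, Lauw, Macias, Trikha and Vendemiatti [13] showed that bias is needed for success and that it is conserved, so that favoring some targets means disfavoring others. They study the *proportion* of favorable problems, rather than mean performance, and interpret bias as a trade-off. Our goal is to find the terms of that trade-off: the strongest bias that one learner can have on a prescribed proportion of all problems.

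One might expect the attainable gain to shrink smoothly as the proportion grows. For a fixed query budget, it instead keeps the same order over a range of proportions and then drops by a power of the number of instances. This happens infinitely often. The optimal learners resemble a gambler who covers each loss with a further bet. A learner observes the outcome of a bet only faintly, so each new bet must be placed on a much larger set of instances. The size of the instance space limits how long this can continue. Our main theorem shows that every learner, however it is designed, obeys the same limit.

## 2 Related Work

Mitchell [11] argued that generalization requires bias. Schaffer [19] and Wolpert [20] proved that off-training-set performance, averaged over all labelings, equals chance. Schaffer also observed, using the majority rule, that gains and losses can be spread unevenly. Igel and Toussaint [7] showed that the classes closed under permutation, on which No Free Lunch holds exactly for optimization, are rare. Our Corollary 3 assumes only that a class is dense.

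Montañez [12] introduced the search framework and bounded the proportion of favorable problems. The bounds were expressed in terms of bias in [13], related to expressivity by Lauw et al. [10], and extended to other success measures by Sam et al. [18]. These famine bounds rest on Markov's inequality, which in our setting permits a gain of order $n$ on every proportion $\delta<1$. A second-moment estimate improves this to $O(\sqrt n)$. At the other extreme, Austrin and Håstad [2] proved that, for an absolute constant $C$, every subset of the cube of density at least $1-C^{-k}$ supports a $k$-wise uniform distribution. This excludes any positive gain on a proportion above $1-C^{-(m+1)}$. We know of no earlier bound below order $\sqrt n$ in between.

Concentrating unavoidable losses on a few inputs is the idea of the gambler's doubling strategy and of the voting puzzle of Aspnes et al. [1]. Our learners adapt it to a small query budget.

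Our upper bound for fixed budgets uses the invariance principle [14] and the fourth moment theorem [15, 17]. Decomposing a polynomial into nearly Gaussian parts is an idea of De and Servedio [4]; see also Herry, Malicet and Poly [6]. Our reduction to small influences follows the regularity lemma of Diakonikolas et al. [5]. The new step is to give the Gaussian parts integer weights that record how hard they are to observe. For growing budgets we expose frequently queried instances by running independent copies of the learner, in the spirit of Impagliazzo and Rudich [8].

## 3 The Search Framework

### 3.1 The Search Problem

A problem is a labeling $y\in\{-1,1\}^n$ of the instances $[n]$. In the notation of [12, 13], the search space is $\Omega=[n]\times\{-1,1\}$ and the target is $t_y=\{(i,y_i):i\in[n]\}$. The information resource is an oracle for the labels. Uniform sampling succeeds with probability $p=\frac12$. Unless stated otherwise, $y$ is uniformly distributed, so probabilities over $y$ are proportions of problems.

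### 3.2 The Search Algorithm

A *learner with budget $m$* draws a random seed independently of $y$ and queries at most $m$ labels, possibly adaptively. It then outputs $h\in[-1,1]^n$ and predicts $+1$ at instance $i$ with probability $(1+h_i)/2$. We require $h_i=0$ at every queried instance, so that memorization earns nothing. Computation is unrestricted, and $m\ge1$ throughout.

### 3.3 Measuring Performance

Let $g(y)$ be the average of $h$ over the seed. The *gain* of the learner on $y$ is
$$G(y)=\langle g(y),y\rangle ,$$
the expected number of correct minus incorrect predictions at unqueried instances. The predictions induce the distribution $P_y(i,b)=(1+b\,g_i(y))/(2n)$ on $\Omega$. Its bias toward the target, in the sense of [13], is
$$\mathbf t_y^\top P_y-p=\frac{G(y)}{2n}.$$
A learner that makes exactly $m$ distinct queries has expected off-training-set accuracy $\frac12+\frac{G(y)}{2(n-m)}$. The conservation law is the identity $\mathbb E\,G=0$.

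## 4 Main Results

We first define the trade-off and the constants that govern it. All proofs are in the Appendix.

**Definition 1 (Best gain on a proportion of problems).** For $0<\delta<1$, let $\Gamma(n,m,\delta)$ be the supremum of all $\gamma$ such that some learner with budget $m$ has $\Pr(G\ge\gamma)\ge\delta$.

**Definition 2 (Thresholds).** Take finitely many independent standard Gaussian variables, each with a weight in $\{1,\dots,W\}$. A monomial is *top-heavy* if one of its factors has weight greater than the total weight of all its other factors, counted with multiplicity. Let $\mathcal V_W$ consist of all linear combinations of top-heavy monomials, for any choice of variables and weights. Put $\delta_0=0$ and
$$\delta_W=\sup_{Q\in\mathcal V_W}\Pr(Q>0).$$

For example, $Z_1+Z_2-Z_1Z_2$ lies in $\mathcal V_2$, with weights $1$ and $2$. The heavy factor of a monomial represents a bet. The other factors represent outcomes that the learner must estimate in order to set its stake.

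**Theorem 1 (Staircase of Bias).** Fix $W\ge1$, a proportion $\delta\in(\delta_{W-1},\delta_W)$, and a budget $m\ge W-1$. As $n\to\infty$,
$$\Gamma(n,m,\delta)=\Theta\big(n^{1/(2W)}\big).$$
The upper bound holds for every fixed $m$ and every $\delta>\delta_{W-1}$.

Away from the thresholds, an exponent such as $1/3$ or $1/5$ is therefore never optimal. The thresholds do not depend on $m$, and no fixed number of further queries can move them. The implied constants may depend on $m$, $W$ and $\delta$.

**Theorem 2 (Location of the Steps).** The sequence $\delta_W$ is nondecreasing, with $\delta_1=\frac12$ and $\delta_2>0.55$. For an absolute constant $c>0$ and all $W\ge1$,
$$(2W)^{-9}\le 1-\delta_W\le W^{-c}.$$

Thus there are infinitely many steps, and Theorem 1 covers every proportion other than the thresholds themselves. A learner that may fail on a small proportion $\eta$ of problems can gain $n^{\eta^{\Theta(1)}}$ on the others. The failure rate enters through the exponent.

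The remaining results allow the budget to grow with $n$.

**Theorem 3 (Attainability for Every Budget).** For $\delta<\delta_W$ there are $c,C>0$, depending only on $W$ and $\delta$, such that whenever $m\ge W-1$ and $n\ge Cm$,
$$\Gamma(n,m,\delta)\ge c\sqrt m\,(n/m)^{1/(2W)}.$$

The learners that achieve this are nonadaptive. They take majority votes of random samples and multiply the results.

**Theorem 4 (Famine of Favorable Majorities).** For every learner with budget $m\le n$ and every $t>0$,
$$\Pr\big(G\ge t\,(mn)^{1/4}\big)\le\frac12+\frac6{t^2}.$$

**Corollary 1 (Fourth-Root Law).** Uniformly in $m$, as $n/m\to\infty$,
$$\Gamma(n,m,\delta)=\begin{cases}\Theta(\sqrt n)&\text{for fixed }0<\delta<\frac12,\\[2pt] \Theta\big((mn)^{1/4}\big)&\text{for fixed }\frac12<\delta<\delta_2.\end{cases}$$

On a minority of problems, a fixed guess is optimal up to a constant factor. On a majority, data are necessary, and doubling the gain takes about sixteen times as many labels.

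**Theorem 5 (Famine of Broad Gains).** Let $k\ge1$ and $\delta>1-2^{-k}$. There is $C$, depending only on $k$ and $\delta$, such that whenever $n\ge Cm$,
$$\Gamma(n,m,\delta)\le C\sqrt{m\ln(n/m)}\;(n/m)^{1/(2k+2)}.$$

This is weaker than Theorem 1 for fixed $m$, but it holds at every budget. Together with Theorem 3, it identifies the gains available on almost all problems.

**Corollary 2 (Gain on Almost All Problems).** Let $m\to\infty$ and $n/m\to\infty$. There are learners with budget $m$ and $\Pr(G\ge\gamma_n)\to1$ if and only if
$$\gamma_n\le\sqrt m\,(n/m)^{o(1)}.$$

The same quantity $\Gamma$ measures how badly No Free Lunch can fail on a restricted class.

**Corollary 3 (No Free Lunch for Dense Classes).** Every $\mathcal B\subseteq\{-1,1\}^n$ with $|\mathcal B|\ge\delta2^n$ supports a distribution $\mathcal D$ under which every learner with budget $m$ has $\mathbb E_{\mathcal D}\,G\le\Gamma(n,m,\delta)$. No smaller number has this property.

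Each estimate for $\Gamma$ is therefore an estimate for the greatest guaranteed value of an assumption that leaves a proportion $\delta$ of problems possible.

**Theorem 6 (Random Training Sets).** If the queried set is a uniformly random $m$-subset of $[n]$, independent of $y$, then for all $t>0$,
$$\Pr(G\ge t\sqrt m)\le\frac12+\frac2{t^2}.$$
For odd $m$ and $n/m\to\infty$, predicting the minority label of the training set gains $\Omega(\sqrt m)$ on more than $68\%$ of problems.

On average, choosing where to query is worth nothing. On a bare majority of problems, it is worth a factor of order $(n/m)^{1/4}$.

## 5 Examples

### 5.1 Classification with One Query

Split the instances into blocks $B_1$ and $B_2$ of sizes $N$ and $N^2$, and let $Z_j=|B_j|^{-1/2}\sum_{i\in B_j}y_i$. The learner chooses uniformly among three actions, and sets $h=0$ wherever nothing is specified.

- Output $h=1$ on $B_1$.
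- Output $h=N^{-1/2}$ on $B_2$.
- Query a random instance of $B_1$, and predict the opposite label on all of $B_2$.

Its gain is exactly
$$G=\tfrac13\sqrt N\,(Z_1+Z_2-Z_1Z_2).$$
The stake on $B_2$ is proportional to $1-Z_1$, so it is raised when the bet on $B_1$ loses. For large $n$, the gain is of order $n^{1/4}$ on more than $55\%$ of problems. By Theorem 4, this order is optimal.

### 5.2 Repeated Holdout on Pure Noise

Suppose the $n$ labels in a dataset are fair coin tosses. An analyst repeatedly trains on $m$ of them, tests on the rest, and averages the accuracies. The average converges to $\frac12+\frac{G(y)}{2(n-m)}$.

Let $n/m$ be large. No run sees its own test labels, yet the average can exceed chance on $55\%$ of datasets. With uniformly random splits, the largest possible excess on that many datasets has order $\sqrt m/n$. With designed splits it has order $m^{1/4}/n^{3/4}$, and choosing training points adaptively does not improve this order.

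## 6 Conclusion

Bias trades strength for breadth in discrete steps. For fixed budgets we determined the order of the best gain on every step. For growing budgets we determined it below one half, just above one half, and, up to a factor $(n/m)^{o(1)}$, on almost all problems.

We have not proved that Theorem 3 is optimal on every step when the budget grows with $n$, although we expect this. We also leave open the exact values of $\delta_W$ for $W\ge2$, whether they are all distinct, and the behavior at the thresholds themselves.

## 7 Appendix: Proofs

Write $\langle h,y\rangle_R=\sum_{i\in R}h_iy_i$. We identify a function on the cube with its multilinear expansion $\sum_S\hat f(S)y^S$, and put $\mathrm{Inf}_i(f)=\sum_{S\ni i}\hat f(S)^2$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$.

For a tensor $F\in(\mathbb R^n)^{\otimes k}$ of order $k\ge1$, we use the following notation.

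- $\|F\|$ is its Euclidean norm, and $\|F\|_\infty$ is its largest absolute entry.
- $\beta(F)$ is the largest $\ell_1$ norm of a *fibre*, a vector obtained by fixing all indices but one.
- A *flattening* of $F$ is a matrix obtained by splitting its $k$ index positions into two nonempty groups.
- $I(F)=\sum F_{i_1\dots i_k}\,{:}\xi_{i_1}\cdots\xi_{i_k}{:}$, where the colons replace each power of a variable by the monic Hermite polynomial of that degree.

The variable $I(F)$ depends only on the symmetrization of $F$, and $\|I(F)\|_2\le\sqrt{k!}\,\|F\|$. For symmetric tensors of equal order, $\mathbb E\,I(F)I(F')=k!\langle F,F'\rangle$. Different orders are orthogonal.

Call a bounded sequence of tensors of fixed order *primitive* if the operator norm of every flattening tends to zero. Every bounded sequence of order one is primitive.

Besides the inequalities of Hoeffding, Paley–Zygmund and Berry–Esseen, we use five standard results.

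- **Hypercontractivity** [16]. A polynomial of degree at most $d$ in independent uniform signs or standard Gaussians satisfies $\mathbb Ef^4\le9^d(\mathbb Ef^2)^2$.
- **Invariance** [14]. If $f_n$ are multilinear, of bounded degree and variance one, and $\max_i\mathrm{Inf}_i(f_n)\to0$, then $\sup_t|\Pr(f_n(y)\le t)-\Pr(f_n(\xi)\le t)|\to0$.
- **Anticoncentration** [3]. A nonzero Gaussian polynomial of degree at most $d$ satisfies $\Pr(|Q|\le t\|Q\|_2)\le Cd\,t^{1/d}$, with $C$ absolute.
- **Product formula** [9]. $I(F)I(F')$ is the sum, over all partial matchings between the index positions of $F$ and those of $F'$, of $I$ applied to the tensor obtained by contracting the matched positions. On scalars, $I$ is the identity.
- **Central limit theorem** [15, 17]. Let $E_1,\dots,E_r$ be sequences of symmetric tensors of fixed orders $k_a$, and suppose the covariance matrix of $(I(E_a))_a$ tends to the identity. If the contraction of $E_a$ with itself over $s$ positions tends to zero in norm for all $a$ and $1\le s<k_a$, then $(I(E_a))_a$ converges in law to a standard Gaussian vector.

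**Lemma 1 (Sums Along Queries).** Suppose a procedure queries labels adaptively and fixes a bounded coefficient $c_i$ before it first reads $y_i$. Then the sum $\sum c_iy_i$ over the queried instances has mean zero and second moment $\mathbb E\sum c_i^2$. Consequently, if $h$ is the output of a learner and $R$ is the set queried by a procedure making at most $N$ queries, then
$$\mathbb E\langle h,y\rangle_R=0,\qquad \mathbb E\langle h,y\rangle_R^2\le N .$$
The two procedures may share seeds. In particular, $\mathbb EG=0$ and $\mathbb EG^2\le n$.

*Proof.* Fix all seeds. The partial sums form a martingale, which gives the first claim. For the second, run the learner first, with zero coefficients. Then run the other procedure, giving coefficient $h_i$ to each newly read label. Instances of $R$ that the learner already read have $h_i=0$. The last claim follows by taking $R=[n]$ and applying Jensen's inequality. ∎

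**Lemma 2 (Correlation with a Test Tensor).** The gain of a learner with budget $m$ has degree at most $m+1$. For every tensor $F$ of order $k$,
$$|\mathbb E[G(\xi)I(F)]|\le2^mk!\,\beta(F).$$

*Proof.* By convexity, we may assume that the learner is a deterministic decision tree with no repeated queries. Its gain is a sum over at most $2^m$ leaves of multilinear polynomials
$$\prod_{j\in T}\frac{1\pm y_j}{2}\;\sum_{i\notin T}h_iy_i ,$$
where $T$ is the queried set. Each of these is an average of terms $\pm y^S\sum_{i\notin T}h_iy_i$ with $S\subseteq T$. The expectation $\mathbb E[\xi^S\xi_iI(F)]$ vanishes unless $|S|=k-1$. In that case it is the sum of the entries of $F$ over the $k!$ orderings of $S\cup\{i\}$. As $i$ varies, each ordering runs along one fibre. ∎

**Lemma 3 (Truncation Across a Gap).** Let $F$ be a matrix with $\|F\|\le1$ and no entry of absolute value in $[\tau/K,\tau K)$, where $\tau>0$ and $K>1$. Let $F^{\ge}$ retain the entries of absolute value at least $\tau$. For every integer $s\ge1$,
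$$\|F^{\ge}\|_{\rm op}\le\frac2K+\sqrt{2s}\,\|F\|_{\rm op}+\frac1{\sqrt s}.$$

*Proof.* Let $X=uv^\top$ for unit vectors $u,v$. Define $X^\ge$ in the same way, and write $F^<$ and $X^<$ for the remainders. Because of the gap,
$$|\langle F^\ge,X\rangle-\langle F,X^\ge\rangle|=|\langle F^\ge,X^<\rangle-\langle F^<,X^\ge\rangle|\le\frac{\|F\|^2+\|X\|^2}K\le\frac2K .$$

Order the rows by decreasing $|u_i|$. The sets $C_i=\{j:|u_iv_j|\ge\tau\}$ are then decreasing. Greedily partition the rows into maximal intervals, each of which is a single row or has $\sum u_i^2\le1/s$. Any two consecutive intervals have total mass above $1/s$, so there are at most $2s$ intervals.

Form $Y$ from $X^\ge$ by replacing each $C_i$ with the last such set in its interval. Then $Y$ has rank at most $2s$ and $\|Y\|\le1$, so $|\langle F,Y\rangle|\le\sqrt{2s}\,\|F\|_{\rm op}$. Different intervals lose disjoint sets of columns, and single rows lose nothing. Hence $\|X^\ge-Y\|^2\le1/s$. Adding the three estimates proves the lemma. ∎

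In the next lemma, weight zero is allowed, and "top-heavy" has the same meaning as before. For a multi-index $e$, let $E^{\otimes e}$ be the tensor product containing $e_a$ copies of $E_a$, and let $H_e$ be the orthonormal multivariate Hermite polynomial.

**Lemma 4 (Weighted Gaussian Coordinates).** Fix $d,W\ge1$ and $0<\varepsilon<\frac12$. Let $\lambda=n^{1/(2W+2)}$ and $\omega_n\to\infty$. Let $f_n(\xi)$ have degree at most $d$, mean zero and variance one.

Along a subsequence, there are tensors $E_1,\dots,E_r$, of fixed number and orders, and fixed weights $w_1,\dots,w_r\in\{0,\dots,W\}$, with the following properties. Put $Z^{(n)}=(I(E_a))_a$ and $\Psi_e=I(E^{\otimes e})/\sqrt{e!}$, where $e$ ranges over the multi-indices with $1\le|e|\le d$.

(a) $Z^{(n)}$ converges in law to a standard Gaussian vector, and $\|\Psi_e-H_e(Z^{(n)})\|_2\to0$.

(b) The limits $c_e=\lim\mathbb E f_n\Psi_e$ exist, and $\limsup\|f_n-\sum_ec_e\Psi_e\|_2\le\varepsilon$.

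(c) If the monomial with exponent $e$ is not top-heavy, then $\beta(E^{\otimes e})=o(\omega_n\lambda)$.

*Proof.* **Step 1: decomposition.** Fix a nonprincipal ultrafilter on the indices $n$. Let $\mathcal H_k$ be the Hilbert space ultraproduct of the spaces $(\mathbb R^n)^{\otimes k}$, that is, the bounded sequences modulo those whose norm has limit zero along the ultrafilter. Let $\mathcal H_k'$ be the closed span of the products $A_n\otimes B_n$ of bounded sequences of positive orders, with their index positions permuted in any fixed way.

A sequence orthogonal to $\mathcal H_k'$ is primitive along the ultrafilter, as one sees by testing against the leading singular vectors of each flattening. By induction on $k$, permuted products of one or more primitive sequences therefore span a dense subspace of $\mathcal H_k$.

Apply this to the components of $f_n$ of orders $1,\dots,d$. We obtain finitely many primitive sequences such that $f_n$ is within $\varepsilon$ of a fixed linear combination of the images under $I$ of their products, each of total order at most $d$. Only finitely many limits are involved, so they hold as ordinary limits along a subsequence. Symmetrizing a factor preserves primitivity and does not change these images. We may thus assume that the factors are symmetric and, after scaling, have norm at most one.

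**Step 2: weights.** Choose integers $K=K_n\to\infty$ so slowly that $\kappa=K^{2K}$ satisfies $\kappa<\lambda$ and $\kappa^d=o(\omega_n)$. For $1\le j\le W$, the interval $[\lambda^{-j},\kappa\lambda^{-j})$ is a disjoint union of $K$ intervals of the form $[\tau/K,\tau K)$. For one of them, with $\tau=\tau_j$, the entries of our factors whose absolute values lie in it have total square $O(1/K)$. Set these entries to zero for every $j$. This changes each factor by $o(1)$.

Put $\tau_0=\infty$ and $\tau_{W+1}=0$. Split each factor into pieces, where the piece of *weight* $w\in\{0,\dots,W\}$ retains the entries with absolute value in $[\tau_{w+1},\tau_w)$. The pieces are symmetric. They are primitive, by Lemma 3 applied to each flattening, letting $n\to\infty$ and then $s\to\infty$.

Two pieces of equal order and different weights have inner product at most $K^{-2}$ in absolute value. Indeed, every nonzero entry of one is at least $K^2$ times every entry of the other in absolute value.

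A piece $F$ of weight $w$ satisfies
$$\|F\|_\infty=O(\kappa\lambda^{-w}),\qquad\beta(F)=O(\lambda^{w+1}).\tag{1}$$
The first bound is immediate. For $w<W$, the second holds because the sum of all absolute entries is at most $\|F\|^2/\tau_{w+1}$. For $w=W$, it holds because $\beta(F)\le\sqrt n\,\|F\|\le\lambda^{W+1}$.

**Step 3: Gaussian limits.** Pass to a subsequence on which the Gram matrix of the pieces converges. For each order and weight, diagonalize the limiting Gram matrix, discard its null directions, and rescale the others. This gives fixed linear combinations $E_1,\dots,E_r$ of the pieces, each with a single order and weight. They are symmetric and primitive, they satisfy (1), and the covariance matrix of $Z^{(n)}$ tends to the identity. Every piece is within $o(1)$ of a fixed combination of them.

A contraction of two tensors is a matrix product. Its norm therefore tends to zero whenever one tensor is primitive, the other is bounded, and some but not all positions of the primitive one are contracted. The central limit theorem now gives the first assertion of (a).

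Apply the product formula to $I(E_a)I(E^{\otimes e})$. A nonempty matching joins $E_a$ to some factor $E_b$. Unless it matches all positions of $E_a$ with all positions of $E_b$, the contraction between these two tends to zero. The remaining contractions preserve this, by Cauchy–Schwarz. The complete matchings with a given factor $E_b$ contribute $\mathbb E\,I(E_a)I(E_b)$ times the image of the other factors. Thus, in $L^2$,
$$I(E_a)\,I(E^{\otimes e})=I(E_a\otimes E^{\otimes e})+e_a\,I(E^{\otimes(e-1_a)})+o(1),$$
where $1_a$ is the $a$-th unit multi-index. This is the recurrence for monic Hermite polynomials. By hypercontractivity, an error of bounded degree that is $o(1)$ in $L^2$ remains so after multiplication by $I(E_a)$. Induction on $|e|$ completes (a).

Hypercontractivity also bounds all moments of $Z^{(n)}$, so they converge to the Gaussian moments. The $\Psi_e$ are therefore asymptotically orthonormal. By Steps 1 and 2, $f_n$ is within $\varepsilon+o(1)$ of a fixed combination of them. Passing to a subsequence on which the $c_e$ exist gives (b).

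Finally, a fibre of $E^{\otimes e}$ varies an index of a single factor. By (1),
$$\beta(E^{\otimes e})=O(\kappa^d\lambda^{1+\Delta}),$$
where $\Delta$ is the maximum, over the factors, of the weight of that factor minus the total weight of the others. If the monomial is not top-heavy, then $\Delta\le0$. This proves (c). ∎

**Lemma 5 (Gains with Small Influences).** Fix $m,W\ge1$ and let $\lambda=n^{1/(2W+2)}$. Let $G_n$ be gains of learners with budget $m$. If $\|G_n\|_2/\lambda\to\infty$ and $\max_i\mathrm{Inf}_i(G_n)=o(\|G_n\|_2^2)$, then
$$\limsup\Pr(G_n>0)\le\delta_W .$$

*Proof.* Let $f_n=G_n/\|G_n\|_2$ and $d=m+1$. By invariance we may replace $y$ with $\xi$. Pass to a subsequence that realizes the limit superior, and apply Lemma 4 with $\omega_n=\|G_n\|_2/\lambda$. By Lemma 2 and part (c), $c_e=0$ unless the monomial with exponent $e$ is top-heavy.

Let $Q=\sum c_eH_e$, evaluated at independent standard Gaussians. In a top-heavy monomial, the heavy variable has positive weight and exponent one. It therefore occurs in every monomial of the corresponding $H_e$, and these monomials are all top-heavy. Fixing the variables of weight zero turns $Q$ into an element of $\mathcal V_W$. Hence $\Pr(Q>0)\le\delta_W$.

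By (a) and (b), $\limsup\|f_n-Q(Z^{(n)})\|_2\le\varepsilon$ and $\|Q\|_2\ge1-\varepsilon\ge\frac12$. Chebyshev's inequality, convergence in law and anticoncentration give
$$\lim\Pr(f_n>0)\le\Pr(Q\ge-\sqrt\varepsilon)+\varepsilon\le\delta_W+Cd\,(2\sqrt\varepsilon)^{1/d}+\varepsilon .$$
Let $\varepsilon\to0$. ∎

**Theorem 1 (Staircase of Bias).**

*Proof.* The lower bound follows from Theorem 3, which is proved below. The upper bound $O(\sqrt n)$ for $\delta>\delta_0$ follows from $\mathbb EG^2\le n$. After shifting the index, it remains to show that $\Gamma(n,m,\delta)=O(\lambda)$ when $W\ge1$, $\delta>\delta_W$ and $\lambda=n^{1/(2W+2)}$.

Let $\delta^*$ be the supremum of $\limsup\Pr(G_n\ge\gamma_n)$ over all sequences of learners with budget $m$, indexed by any infinite set of $n$, and all $\gamma_n$ with $\gamma_n/\lambda\to\infty$. It suffices to prove $\delta^*\le\delta_W$. Suppose not, and take any such sequence with $\Pr(G_n\ge\gamma_n)\to\delta'>0$. Then $\|G_n\|_2/\lambda\to\infty$.

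Put $f=G_n/\|G_n\|_2$, $d=m+1$ and $r=\lceil\ln n\rceil$. Let $J$ consist of the $r$ most influential coordinates. The influences sum to at most $d$, so each influence outside $J$ is at most $d/r$. Let $\rho$ be a uniformly random assignment to $J$, and let $f_\rho$ be the restriction. By Jensen's inequality and hypercontractivity, applied to the partial derivatives of $f$ and to $f$ itself,
$$\mathbb E_\rho\sum_{i\notin J}\mathrm{Inf}_i(f_\rho)^2\le\frac{9^dd^2}r,\qquad\mathbb E_\rho\|f_\rho\|_2^4\le9^d .$$
Also $\mathbb E_\rho\|f_\rho\|_2^2=1$. Call $\rho$ *good* if $\|f_\rho\|_2^2\ge\frac12$ and all influences of $f_\rho$ are at most $r^{-1/4}$. By the Paley–Zygmund and Markov inequalities, $\rho$ is good with probability at least $a=9^{-d}/5$ for large $n$.

For each $\rho$, define a learner that simulates the original one, answers queries in $J$ according to $\rho$, and outputs zero on $J$. It has budget $m$, and its gain $G_\rho'$ differs pointwise from $(G_n)_\rho$ by at most $r=o(\lambda)$.

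Any sequence of good restrictions gives gains $G_\rho'$ that satisfy the hypotheses of Lemma 5. Choosing the worst good restriction for each $n$ shows that, uniformly over good $\rho$,
$$\Pr\big((G_n)_\rho\ge\gamma_n\big)\le\Pr(G_\rho'>0)\le\delta_W+o(1).$$
In the same way, uniformly over all $\rho$,
$$\Pr\big((G_n)_\rho\ge\gamma_n\big)\le\Pr(G_\rho'\ge\gamma_n-r)\le\delta^*+o(1).$$
Averaging over $\rho$ gives $\delta'\le a\delta_W+(1-a)\delta^*$. Taking the supremum over $\delta'$ yields $\delta^*\le\delta_W$, a contradiction. ∎

**Theorem 2 (Location of the Steps).**

*Proof.* The sets $\mathcal V_W$ increase with $W$. The elements of $\mathcal V_1$ are linear forms, so $\delta_1=\frac12$.

Let $\Phi$ be the standard Gaussian distribution function. For $Q=Z_1+Z_2(1-Z_1)\in\mathcal V_2$, conditioning on $Z_1=\pm z$ gives
$$\Pr(Q>0)=\frac12+\int_0^\infty\Big[\Phi\Big(\frac z{|1-z|}\Big)-\Phi\Big(\frac z{1+z}\Big)\Big]\,d\Phi(z).$$
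The integrand is nonnegative, and it is at least $\Phi(2)-\Phi(\frac23)$ on $[\frac23,2]$. Thus $\delta_2\ge\frac12+(\Phi(2)-\Phi(\frac23))^2>0.55$.

Let $k=\lfloor\log_2W\rfloor+1$, and give $Z_j$ weight $2^{j-1}$ for $j\le k$. Then
$$Q=1-\prod_{j=1}^k(1+aZ_j)\in\mathcal V_W .$$
Since $\mathbb E|1+aZ|^{1/2}=1-a^2/8+o(a^2)$ as $a\to0$, we can fix $a$ so that this expectation is some $\theta<1$. Markov's inequality gives $\Pr(Q\le0)\le\theta^k\le W^{-c}$, with $c=\log_2(1/\theta)$.

For the other bound, let $X\ne0$ be a Gaussian polynomial of degree at most two and mean zero. Hölder's inequality and hypercontractivity give $\mathbb E|X|\ge\|X\|_2/9$. Also $\mathbb E|X|=2\,\mathbb EX_-\le2\|X\|_2\sqrt{\Pr(X<0)}$. Hence $\Pr(X\le0)\ge1/324$, which holds for $X=0$ too.

Given $Q\in\mathcal V_W$, let class $j$ consist of the variables with weights in $[2^j,2^{j+1})$, for $0\le j<k$. Let $Q_j$ collect the monomials whose heavy factor is in class $j$. Such a monomial contains no variable of a higher class. It contains at most one further factor from class $j$, and that factor is a different variable. Conditionally on the lower classes, $Q_j$ thus has mean zero and degree at most two. Revealing the classes in order gives
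$$\Pr(Q\le0)\ge\Pr(\text{all }Q_j\le0)\ge324^{-k}\ge(2W)^{-9}.\qquad∎$$

**Theorem 3 (Attainability for Every Budget).**

*Proof.* Choose $Q=\sum_\mu c_\mu\mu\in\mathcal V_W$ and $\eta>0$ with $\Pr(Q>\eta)>\delta$. Here $\mu$ runs over top-heavy monomials in $r$ variables with weights $w_1,\dots,w_r$. Let $\ell=\lfloor(n/(rm))^{1/W}\rfloor$. Take disjoint blocks $B_a\subseteq[n]$ of sizes $N_a=m\ell^{w_a}$, and put $Z_a=N_a^{-1/2}\sum_{i\in B_a}y_i$. Along any sequence with $n/m\to\infty$, the vector $Z$ converges in law to a standard Gaussian vector.

Let $s$ be the largest odd integer not exceeding $m/\max(1,W-1)$, so that $s\ge m/(3W)$. Let $\phi(u)$ be the expected majority of $s$ independent signs with mean $u$. Then $\phi(0)=0$ and
$$\phi'(u)=b_s(1-u^2)^{(s-1)/2},\qquad b_s=s\binom{s-1}{(s-1)/2}2^{1-s}=\Theta(\sqrt s).$$
Hence $\phi(u)=b_su\,(1+O(su^2))$.

Let $\mu=Z_aZ_{a_1}\cdots Z_{a_q}$ have heavy factor $Z_a$, so that $q\le W-1$. Define a learner for $\mu$ as follows. For each $t\le q$ independently, it samples $s$ instances of $B_{a_t}$ with replacement and takes their majority label. It predicts the product of these majorities on $B_a$ and outputs zero elsewhere. It makes at most $m$ queries, none of them in $B_a$. Its gain is
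$$\sqrt{N_a}\,Z_a\prod_{t}\phi\big(Z_{a_t}/\sqrt{N_{a_t}}\big)=M_\mu\,\mu(Z)\,(1+o(1)),\qquad M_\mu=\sqrt{N_a}\prod_t\frac{b_s}{\sqrt{N_{a_t}}}.$$
The error tends to zero in probability, because $s/N_{a_t}\le1/\ell$. Since $\mu$ is top-heavy, $M_\mu\ge c_W\sqrt{m\ell}$ for some $c_W>0$.

Let $\gamma_0=c_W\sqrt{m\ell}/\sum_\mu|c_\mu|$. With probability $|c_\mu|\gamma_0/M_\mu$, run the learner for $\mu$ and multiply its output by the sign of $c_\mu$. These probabilities sum to at most one; with the remaining probability, output zero. Then $G/\gamma_0$ converges in law to $Q$ along every sequence with $n/m\to\infty$. Consequently $\Pr(G\ge\eta\gamma_0)\ge\delta$ once $n/m$ is large enough. ∎

**Theorem 4 (Famine of Favorable Majorities).**

*Proof.* Run the learner $L=\lceil\sqrt{n/m}\,\rceil$ times on the same $y$, with independent seeds. Let $\bar h$ be the average output and $R$ the set of all queried instances. Then
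$$G=\langle\bar h,y\rangle_{[n]\setminus R}+\langle\bar h,y\rangle_R+\langle g-\bar h,y\rangle .$$
Given the seeds and the answers, the first term is symmetric. It is thus positive with probability at most $\frac12$.

By Lemma 1 and convexity, the second term has second moment at most $Lm\le2\sqrt{mn}$. Given $y$, the third term is the error of an average of $L$ independent samples, so by Lemma 1 its second moment is at most $n/L\le\sqrt{mn}$. The sum of the last two terms has second moment at most $(\sqrt2+1)^2\sqrt{mn}\le6\sqrt{mn}$. Apply Chebyshev's inequality. ∎

**Corollary 1 (Fourth-Root Law).**

*Proof.* The lower bounds are Theorem 3 with $W=1$ and $W=2$. The upper bounds follow from $\mathbb EG^2\le n$ and Theorem 4. ∎

**Theorem 5 (Famine of Broad Gains).**

*Proof.* Fix an integer $K$ such that $q=\frac12-7K^{-1/3}$ is positive and $q^k>1-\delta$. Implied constants depend only on $k$ and $K$, and $n/m$ is assumed large. Put $\ell=\lceil(n/m)^{1/(k+1)}\rceil$ and $N_j=2m\ell^j$.

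**Step 1: exposing labels in stages.** Take $\ell^k$ *main* runs and $\ell^k$ *auxiliary* runs of the learner, all with independent seeds. For $1\le j\le k$, let $\bar h^j$ and $\tilde h^j$ be the average outputs of the first $\ell^j$ main and auxiliary runs, respectively. Let $U_j$ be the set queried by these $2\ell^j$ runs, so that $|U_j|\le N_j$.

For $j<k$, let $P_j$ consist of the $KN_{j+1}$ instances with the largest $|\tilde h^j_i|$, with ties broken by index. Put
$$R_j=U_j\cup P_1\cup\dots\cup P_{j-1}\quad(j\le k),\qquad R_{k+1}=[n].$$
These sets are nested, and $|R_j|=O(m\ell^j)$ for $j\le k+1$. Each is the query set of an adaptive procedure.

Let $\mathcal F_j$ be generated by all seeds, the set $R_j$ and the labels on $R_j$. It determines $\bar h^j$, $\tilde h^j$ and $P_j$, and leaves the other labels independent and uniform. Define
$$\Lambda_j=\langle\bar h^j,y\rangle_{R_{j+1}\setminus R_j}.$$
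With $\bar h^{k+1}=g$, telescoping gives
$$G=\sum_{j=1}^k\Lambda_j+\langle\bar h^1,y\rangle_{R_1}+\sum_{j=1}^k\langle\bar h^{j+1}-\bar h^j,y\rangle_{R_{j+1}}.\tag{2}$$

**Step 2: the remainder is small.** We show that every term of (2) other than the $\Lambda_j$ has second moment $O(m\ell)$. For $\langle\bar h^1,y\rangle_{R_1}$, this is Lemma 1. For the term with $j=k$, independence of the runs given $y$ yields the bound $n/\ell^k\le m\ell$.

For $j<k$, let $V_s=\langle h^{(s)},y\rangle_{R_{j+1}}$, where $h^{(s)}$ is the output of main run $s\le\ell^{j+1}$. The sets $P_1,\dots,P_j$ depend only on auxiliary runs, so permuting these main runs leaves $R_{j+1}$ unchanged. The $V_s$ are therefore exchangeable. The term in question is the mean of all the $V_s$ minus the mean of the first $\ell^j$. The variance bound for sampling without replacement, followed by Lemma 1, bounds its second moment by $\mathbb EV_1^2/\ell^j=O(m\ell)$.

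**Step 3: each stage often gains little.** Let $B=m+256\,m\ell\ln(n/m)$. We claim that, outside an $\mathcal F_j$-measurable event of probability at most $2m/n$,
$$\Pr\big(\Lambda_j\le\sqrt{KB}\mid\mathcal F_j\big)\ge q.\tag{3}$$
For $j=k$, this follows from conditional symmetry.

Let $j<k$ and $\tau^2=16\ln(n/m)/\ell^j$. Call $i$ *bad* if $|\bar h^j_i-\tilde h^j_i|>\tau$. Hoeffding's inequality, applied given $y$, shows that each $i$ is bad with probability at most $2(m/n)^2$. Except with probability $2m/n$, at most $m$ instances are bad. Assume this, and condition on $\mathcal F_j$.

Write $\Lambda_j=S+D$, where $S$ is the sum over $P_j\setminus R_j$. This set is known, so $S$ is a symmetric sum of independent terms. Let $\sigma^2$ be its variance, and let $u=\min_{i\in P_j}|\tilde h^j_i|$. For large $\ell$, at least $KN_{j+1}/2$ instances of $P_j\setminus R_j$ are not bad. Hence
$$(u-\tau)_+^2\le\frac{2\sigma^2}{KN_{j+1}} .$$
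Every instance outside $P_j$ that is not bad has $|\bar h^j_i|\le u+\tau\le(u-\tau)_++2\tau$. The sum $D$ runs over at most $N_{j+1}$ adaptively queried instances outside $P_j$. By Lemma 1,
$$\mathbb E[D^2\mid\mathcal F_j]\le m+N_{j+1}\big(2(u-\tau)_+^2+8\tau^2\big)\le\frac{4\sigma^2}K+B .$$

If $\sigma^2\le KB$, then $D>\sqrt{KB}$ has probability at most $5/K$, while $S\le0$ has probability at least $\frac12$.

If $\sigma^2>KB$, then $D>K^{-1/3}\sigma$ has probability at most $5K^{-1/3}$. The coefficients of $S$ have absolute value at most one, so the Berry–Esseen inequality gives
$$\Pr(S\le-K^{-1/3}\sigma\mid\mathcal F_j)\ge\tfrac12-K^{-1/3}-\sigma^{-1}\ge\tfrac12-2K^{-1/3}.$$
In both cases (3) follows.

**Step 4: conclusion.** Each $\Lambda_j$ is $\mathcal F_{j+1}$-measurable. By (3), all $k$ of them are at most $\sqrt{KB}$ with probability at least $q^k-2km/n$. Step 2 and Chebyshev's inequality give, for $t>0$,
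$$\Pr\big(G\le k\sqrt{KB}+t\sqrt{m\ell}\big)\ge q^k-\frac{2km}n-O(t^{-2}).$$
For a large constant $t$ and large $n/m$, the right side exceeds $1-\delta$. This is the stated bound on $\Gamma$. ∎

**Corollary 2 (Gain on Almost All Problems).**

*Proof.* Suppose $\gamma_n\le\sqrt m\,(n/m)^{o(1)}$. For each $\delta<1$, Theorem 2 provides $W$ with $\delta_W>\delta$. Theorem 3 then gives $\Gamma(n,m,\delta)>\gamma_n$ for large $n$. Letting $\delta$ tend to one sufficiently slowly produces the required learners.

Otherwise, $\gamma_n\ge\sqrt m\,(n/m)^c$ along a subsequence, for some $c>0$. Choose $k$ with $1/(2k+2)<c$. By Theorem 5, $\limsup\Pr(G\ge\gamma_n)\le1-2^{-k}$ along that subsequence. ∎

**Corollary 3 (No Free Lunch for Dense Classes).**

*Proof.* The gain functions of learners with budget $m$ form a convex polytope. By the minimax theorem,
$$\min_{\mathcal D\text{ on }\mathcal B}\ \max_G\ \mathbb E_{\mathcal D}\,G=\max_G\ \min_{y\in\mathcal B}G(y).$$
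The maximum of the right side over all $\mathcal B$ with $|\mathcal B|\ge\delta2^n$ is $\Gamma(n,m,\delta)$. ∎

**Theorem 6 (Random Training Sets).**

*Proof.* Let $G_S$ be the gain conditional on the training set $S$. Then $\|G_S\|_2^2\le n$, and $\hat G_S(U)=0$ unless $|U\setminus S|=1$. By Cauchy–Schwarz,
$$\hat G(U)^2\le\Pr(|U\setminus S|=1)\;\mathbb E_S\,\hat G_S(U)^2 .$$
For $|U|\ge2$, the probability is at most $2m/n$, since one of two fixed elements of $U$ must lie in $S$. The nonlinear part of $G$ thus has second moment at most $2m$. The linear part is symmetric and the constant term is zero, so Chebyshev's inequality proves the first claim.

For $|U|\ge3$, the probability is at most $3(m/n)^2$. The part of $G$ of degree at least three therefore has second moment at most $3m^2/n=o(m)$.

For the minority rule, the linear part vanishes because majority has mean zero. Each degree-one coefficient of majority on $m$ bits is $b_m/m$, with $b_m=\Theta(\sqrt m)$ as in the proof of Theorem 3. With $Z=n^{-1/2}\sum_iy_i$, the quadratic part of $G$ is
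$$-\frac{b_m}m\cdot\frac{m(n-m)}{n(n-1)}\sum_{i\ne j}y_iy_j=b_m\,\frac{n-m}{n-1}\,(1-Z^2).$$
Hence $G/b_m$ converges in law to one minus the square of a standard Gaussian. This limit is positive with probability $2\Phi(1)-1>0.68$. ∎
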